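\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tT}{\tilde T_{n,p,0}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}

\begin{document}

\title{\Large Normal-Reference Approximation in High-Dimensional Covariance Testing: sharp relative errors for every spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The normal-reference test for the equality of two high-dimensional covariance matrices replaces the null distribution of a U-statistic by that of a chi-square-type mixture. The known justification bounds an absolute error for smooth functions and does not support small $p$-values. In this paper the relative error of the upper tail is bounded, with no restriction on the dimension, the eigenvalues or the ratio of the sample sizes. Let $m$ be the smaller sample size, let $\alpha$ be the reference tail probability at a standardized threshold $x$ bounded away from zero, and let $L=\log(e/\alpha)$. Under the original fourth-moment condition alone, the true tail probability is $\alpha\{1+O(\sqrt{L/m})\}+O(m^{-1}x^{-4})$. Under a sub-exponential condition, which covers all Gaussian data, it is $\alpha\{1+O(\sqrt{L/m}+L^3/m)\}$ for $L\le cm^{1/3}$. Examples show that each of these error terms, and the range $L=o(m^{1/3})$ of vanishing relative error, is optimal.
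\end{abstract}

\noindent{\bf KEY WORDS}: chi-square-type mixtures; Cram\'er-type moderate deviations; degenerate U-statistics; high-dimensional data; non-uniform bounds.

\noindent{\bf Short Title}: Relative Errors of the Normal-Reference Approximation.

\section{Introduction}\label{intro.sec}

Covariance matrices with more rows than there are observations are now compared routinely, for instance between markets or between groups of patients. Often many sectors or gene sets are examined at once, so that each comparison is made at a very small level. Even a single comparison may lie far in the tail: \cite{ZWZ} report a $p$-value of $3.65\times10^{-5}$ from samples of sizes $235$ and $153$. An approximate null distribution supports such a figure only if its \emph{relative} error is small.

To state the problem, let $y_{i1},\ldots,y_{in_i}$, $i=1,2$, be two independent i.i.d.\ samples in $\mathbb R^p$ with mean zero and covariance matrices $\Sigma_1$ and $\Sigma_2$. Put $n=n_1+n_2$ and $m=\min(n_1,n_2)\ge2$, and consider
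\[
H_0:\ \Sigma_1=\Sigma_2\quad\text{vs}\quad H_1:\ \Sigma_1\ne\Sigma_2 .
\]
\cite{LC} estimated $\tr\{(\Sigma_1-\Sigma_2)^2\}$ by a U-statistic and used a normal limit, which requires a condition on the eigenvalues. \cite{ZWZ} avoided this condition. They applied the statistic of \cite{CQ} to the vectors $y_{ij}\otimes y_{ij}$, and compared its standardized null version $\tT$ with the same statistic $\tT^*$ computed from Gaussian vectors. Their main theorem, which rests on a universality result of \cite{WX}, states that
\begin{equation}\label{old}
\|\calL(\tT)-\calL(\tT^*)\|_3\le\frac{(2\gamma)^{3/2}}{3^{1/4}}\Big(\frac1{n_1}+\frac1{n_2}\Big)^{1/2}.
\end{equation}
Here $\gamma$ is the kurtosis bound in their Condition C2, and $\|\cdot\|_3$ tests against functions whose first three derivatives are bounded by one. The bound holds for every spectrum. However, it does not apply directly to rejection probabilities, and it cannot distinguish between levels below $m^{-1/2}$.

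Bounds for the distribution functions of degenerate U-statistics have been studied by many authors. \cite{BG} obtained the rate $n^{-1}$ when sufficiently many eigenvalues are nonzero. For a fixed kernel of rank $r$ with a finite third moment, \cite{Liu} found the sharp rate $n^{-\min(r,3)/6}$. In both cases the constants depend on the spectrum. Without eigenvalue assumptions, \cite{HLDG} obtained the rate $n^{-1/14}$, \cite{HO} gave heavy-tailed examples with error of order $n^{-1/12}$, and \cite{CH} treated maxima of many such statistics. All these results concern absolute errors.

Relative errors are classical for real sums \citep{Petrov,Nagaev}, and have also been studied for norms of sums with a fixed law in a Hilbert space \citep{Yur}. The closest earlier work is that of \cite{FLS} on quadratic forms of sums in $\mathbb R^d$. At radius $y$ they obtained the range $y=o(n^{1/6})$ and an error term $y^6/n$. Their constants depend on $d$ and their bound involves the inverse determinant of the form, so it is not available for growing dimensions or nearly singular covariances. The recent high-dimensional theorems of \cite{Wu} concern maxima of nondegenerate U-statistics.

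In this paper we strengthen the justification (\ref{old}) to a relative error bound in the rejection region, keeping its uniformity over all dimensions and spectra. Under the same condition as (\ref{old}), the ratio of the true size to the nominal size tends to one for all levels down to $1/m$. For Gaussian data, and more generally under a sub-exponential condition, it does so for all levels down to $\exp\{-o(m^{1/3})\}$. We also determine the worst-case order of the error. To our knowledge, no earlier relative error bound for these statistics is uniform over the spectrum, from a single chi-square variable to the normal limit.

The main step of the proof replaces the indicator of the rejection region by a smooth function of the statistic and its gradient, at a relative cost of optimal order. Several known ideas enter. Integration by parts for Berry--Esseen bounds in infinite dimensions goes back at least to \cite{Gotze}. The concentration argument is adapted from Stein's method \citep{CGS}. The use of symmetry to cancel third moments appears in \cite{GPR} and \cite{FLS}, among others.

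Section~\ref{main.sec} states the results, and Section~\ref{remark.sec} discusses their scope. All proofs are in the Appendix.

\section{Main Results}\label{main.sec}

\subsection{Test statistic}

Set $u_{ij}=y_{ij}\otimes y_{ij}-\operatorname{vec}(\Sigma_i)$ and $\Omega_i=\Cov(u_{i1})$, and define
\[
T_{n,p,0}=\sum_{i=1}^2\frac{1}{n_i(n_i-1)}\sum_{j\ne l}u_{ij}^\top u_{il}-\frac2{n_1n_2}\sum_{j,l}u_{1j}^\top u_{2l}.
\]
The test statistic $T_{n,p}$ is the same expression in the vectors $y_{ij}\otimes y_{ij}$, and it equals $T_{n,p,0}$ under $H_0$. The variance
\[
\sigma_T^2=\Var(T_{n,p,0})=2\Big\{\frac{\tr(\Omega_1^2)}{n_1(n_1-1)}+\frac{2\tr(\Omega_1\Omega_2)}{n_1n_2}+\frac{\tr(\Omega_2^2)}{n_2(n_2-1)}\Big\}
\]
is assumed positive. Put $\tT=T_{n,p,0}/\sigma_T$, and let $\tT^*$ be obtained from $\tT$ by replacing the $u_{ij}$ with independent $N(0,\Omega_i)$ vectors. The law of $\tT^*$ is the normal-reference distribution. We write
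\[
G(x)=\Pr(\tT^*>x),\qquad L(x)=\log\{e/G(x)\}.
\]

\subsection{Null tail probabilities}

For a real random variable $\xi$, let $\|\xi\|_{L^q}=(\E|\xi|^q)^{1/q}$. We use one of the following conditions, in which $\kappa\ge1$, $i=1,2$, and $b$ ranges over $\mathbb R^{p^2}$.
\begin{description}
\item[M1.] For some $q\ge4$, we have $\|b^\top u_{i1}\|_{L^q}\le\kappa\|b^\top u_{i1}\|_{L^2}<\infty$.
\item[M2.] For all $q\ge4$, we have $\|b^\top u_{i1}\|_{L^q}\le\kappa q\|b^\top u_{i1}\|_{L^2}<\infty$.
\end{description}

\begin{rem}\label{mink.rem}
Let $B$ be a matrix with rows $b_r^\top$. Under M1, Minkowski's inequality in $L^{q/2}$, applied to $\sum_r(b_r^\top u_{i1})^2$, gives $\E\|Bu_{i1}\|^q\le\kappa^q(\E\|Bu_{i1}\|^2)^{q/2}$. Hence M1 with $q=4$ is equivalent to Condition C2 of \cite{ZWZ}, with $\gamma=\kappa^4$.
\end{rem}

\begin{rem}\label{model.rem}
Suppose that $y_{i1}$ is any linear image of a vector $z$ with independent standardized entries, and that $\Var(z_r^2)\ge c>0$. Then $b^\top u_{i1}=z^\top Az-\tr(A)$ for a symmetric matrix $A$, and its variance is at least $\min(2,c)\tr(A^2)$. If the moments $\E|z_r|^{2q}$ are bounded, M1 follows from the inequality of \cite{Whittle}. If the $z_r$ are uniformly sub-Gaussian, M2 follows from the Hanson--Wright inequality \citep{RV}. In particular, all Gaussian data satisfy M2 with an absolute constant $\kappa$.
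\end{rem}

Fix any $x_0>0$. The constants below do not depend on $n_1$, $n_2$, $p$, $\Omega_1$ or $\Omega_2$.

\begin{thm}\label{poly.thm}
Under Condition M1, there is a constant $C=C(q,\kappa,x_0)$ such that, for all $x\ge x_0$,
\[
\big|\Pr(\tT>x)-G(x)\big|\le C\bigg\{G(x)\sqrt{\frac{L(x)}m}+\frac1{m^{q/2-1}x^q}\bigg\}.
\]
\end{thm}

With $q=4$, Theorem~\ref{poly.thm} has exactly the hypothesis of (\ref{old}). The term of order $m^{-1/2}$ is now multiplied by the tail probability itself. The remaining term $m^{-1}x^{-4}$ accounts for a single outlying observation. With lighter tails it can be removed.

\begin{thm}\label{exp.thm}
Under Condition M2, there are constants $c,C>0$, depending only on $\kappa$ and $x_0$, such that
\[
\bigg|\frac{\Pr(\tT>x)}{G(x)}-1\bigg|\le C\bigg\{\sqrt{\frac{L(x)}m}+\frac{L^3(x)}m\bigg\}
\]
whenever $x\ge x_0$ and $L(x)\le cm^{1/3}$.
\end{thm}

\begin{rem}
For a real sum, $L(x)\asymp x^2$, and Cram\'er's relative error has order $L^{3/2}/\sqrt m$. In Theorem~\ref{exp.thm} this skewness term is squared, and it corresponds to the term $y^6/n$ of \cite{FLS}. The term $\sqrt{L/m}$ is a lattice effect. It can be reduced for a fixed nonsingular form in two or more dimensions, as those authors show, but not uniformly over the spectrum.
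\end{rem}

\subsection{Optimality}

The next theorem shows that every term above is needed. Its examples are covariance testing problems in which $H_0$ holds and $n_1=n_2=m$.

\begin{thm}\label{low.thm}
(a) There are absolute constants $c,C>0$ with the following property. If $C\le\ell\le m^{1/3}$, then there are a model satisfying M2 with $\kappa=1$ and a point $x\ge1$ with $L(x)\le\ell$ such that
\[
\bigg|\frac{\Pr(\tT>x)}{G(x)}-1\bigg|\ge c\bigg(\sqrt{\frac\ell m}+\frac{\ell^3}m\bigg).
\]
(b) For each $q\ge4$ there are constants $c,C>0$ with the following property. If $m\ge C$ and $x\ge C\log m$, then there is a model satisfying M1 with $\kappa=4$ such that $G(x)\le2e^{-x/2}$ and
\[
\Pr(\tT>x)-G(x)\ge c\,m^{1-q/2}x^{-q}.
\]
\end{thm}

\begin{rem}
Some restriction on $x$ is necessary. Take $p=1$, $n_1=m$, $u_{1j}=\pm1$ and $u_{2j}=0$, and put $b_m=\{2(m-1)/m\}^{1/2}$. Then $b_m\tT\ge-1$. On the other hand, $b_m\tT^*$ is distributed as $(1-1/m)\chi_1^2-\chi_{m-1}^2/m$, with independent terms, and so lies below $-1$ with probability at least $cm^{-1/4}$. Thus Theorem~\ref{poly.thm} cannot hold on the whole line.
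\end{rem}

\subsection{Size accuracy}

Let $x_\alpha$ satisfy $G(x_\alpha)=\alpha$, and let $\alpha_{n,p}=\Pr(T_{n,p}>\sigma_Tx_\alpha)$ be the true size under $H_0$. We consider levels with $x_\alpha\ge x_0$. For $x_0=1$ this includes all levels below an absolute constant, by Lemma~\ref{ref.lem}(a).

\begin{cor}\label{size.cor}
Let $m\to\infty$, with $p$, $\Omega_1$ and $\Omega_2$ varying arbitrarily.

(a) Under M1, $\alpha_{n,p}/\alpha\to1$ uniformly for $\alpha\ge m^{-(q/2-1)}$. The exponent $q/2-1$ cannot be increased.

(b) Under M2, $\alpha_{n,p}/\alpha\to1$ uniformly for $\log(1/\alpha)=o(m^{1/3})$. This range cannot be extended to $\log(1/\alpha)\le cm^{1/3}$ for any $c>0$.
\end{cor}

\section{Concluding Remarks}\label{remark.sec}

We have determined how far into the upper tail the normal-reference distribution can be used when nothing is assumed about the spectrum. The proofs of the upper bounds do not use the Kronecker structure of $u_{ij}$. Theorems~\ref{poly.thm} and~\ref{exp.thm} therefore also hold for the two-sample mean statistic of \cite{CQ}.

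As in (\ref{old}), the population means are taken to be zero. Unknown means can be removed by differencing disjoint pairs, as in \cite{WX}, at the cost of halving the samples. The vectors $(y_{i,2j}-y_{i,2j-1})/\sqrt2$ have covariance $\Sigma_i$, and they follow the model of Remark~\ref{model.rem} whenever the centered data do.

Also as in (\ref{old}), our results concern the exact reference distribution. In practice that distribution is estimated, for example by matching three cumulants. The error of this further step is a separate question and is not covered here.

\appendix
\bigskip
\centerline{APPENDIX: Technical Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\medskip

Fix $x\ge x_0$ and write $\alpha=G(x)$ and $L=L(x)$, so that $\alpha=e^{1-L}$ and $L\ge1$. Under M1 put $\kappa_q=\max(\kappa,\sqrt q)$. Under M2 put $\kappa_q=\kappa q$, where $q\ge4$ will be chosen later. In both cases put $\gamma=(4\kappa)^4$. Up to and including (\ref{master}), the constants $c,C,c_0,m_0$ depend only on $\kappa$ and $x_0$, and not on $q$. Matrices and derivatives are measured in operator norm.

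\medskip\noindent\textbf{Reduction to a single sum.}
Choose $e_1,e_2\in\mathbb R^2$ with $\|e_i\|^2=1/\{n_i(n_i-1)\}$ and $e_1^\top e_2=-1/(n_1n_2)$. This is possible because the prescribed Gram matrix is positive definite. List the vectors $\sigma_T^{-1/2}e_i\otimes u_{ij}$ as $X_1,\ldots,X_n$, and let $X_1^*,\ldots,X_n^*$ be independent Gaussian counterparts. Then
\[
\tT=\sum_{k\ne l}X_k^\top X_l,\qquad T^*:=\tT^*=\sum_{k\ne l}X_k^{*\top}X_l^* .
\]
Let $V_k=\Cov(X_k)$, $V=\sum_kV_k$ and $\lambda=\|V\|$. Put $\omega_k=1/n_i$ if $X_k$ comes from sample $i$. We work in the range of $V$, so that $V$ is invertible. We have
\begin{equation}\label{basic}
V_k\preceq\omega_kV,\quad\omega_k\le1/m,\quad\sum_k\omega_k=2,\quad\tfrac12\le\tr(V^2)\le1 .
\end{equation}
The last relation follows from $1=2\tr(V^2)-2\sum_k\tr(V_k^2)$ and $\sum_k\tr(V_k^2)\le\tr(V^2)/m$. As in Remark~\ref{mink.rem}, for $Y_k\in\{X_k,X_k^*\}$ and every matrix $B$,
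\begin{equation}\label{mom}
\E\|BY_k\|^4\le\gamma(\E\|BY_k\|^2)^2,\qquad\E\|BY_k\|^q\le\kappa_q^q(\E\|BY_k\|^2)^{q/2}.
\end{equation}

\begin{lem}\label{ref.lem}
There are constants $C_0,C_1\ge1$, depending only on $x_0$, such that:

(a) $\sqrt L+\lambda L\le C_0x$;

(b) if $m\ge m_0$ and $L\le m^{1/3}$, then $G(x-jx/L)\le C_1^j\alpha$ for $j=0,1,2,\ldots$.
\end{lem}

\begin{proof}
As a quadratic form in standard normal variables, $T^*$ has matrix $A^\top A-\operatorname{diag}(V_1,\ldots,V_n)$, where $A=(V_1^{1/2},\ldots,V_n^{1/2})$ and $AA^\top=V$. Hence $T^*=\sum_j\mu_j(Z_j^2-1)$ with independent standard normal $Z_j$, where
\[
\sum_j\mu_j^2=\tfrac12,\qquad-\lambda/m\le\mu_j\le\lambda\le1,\qquad\mu_1:=\max_j\mu_j\ge\lambda/2 .
\]
Put $\Gamma^*=\sum_j\mu_j^2Z_j^2$, and let $0\le\theta\lambda\le m/2$. Rescaling the $j$th Gaussian coordinate by $(1+\theta\mu_j)^{1/2}$ gives
\[
G(y)=\E\Big[\ind\{T^*+\theta\Gamma^*>y\}\prod_j(1+\theta\mu_j)^{1/2}e^{-\theta\mu_jZ_j^2/2}\Big].
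\]
Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, it follows that
\begin{equation}\label{dil}
G(y)\ge e^{-\theta y/2-\theta^2/4}\Pr(y-\theta\Gamma^*<T^*\le y).
\end{equation}

(a) By independence and Chebyshev's inequality, $\alpha\ge\frac34\Pr\{\mu_1(Z_1^2-1)>x+2\}$. Thus $L\le Cx/\lambda$. If $\lambda>1/\{8(x+2)\}$, this also gives $L\le Cx^2$. Otherwise, $\E\Gamma^*=1/2$ and $\Var(\Gamma^*)\le\lambda^2$ give $\Pr(\Gamma^*<1/4)\le1/4$. Also $\Pr(T^*\le-2)\le1/4$. Then (\ref{dil}) with $y=x$ and $\theta=4(x+2)$ yields $\alpha\ge e^{-\theta x/2-\theta^2/4}(1/2-\alpha)$, and again $L\le Cx^2$.

(b) Let $\vartheta=4L/x$, so that $u_j:=2\vartheta\mu_j\ge-1$ for $m\ge m_0$. Then
\[
\E\exp(\vartheta T^*-2\vartheta^2\Gamma^*)=\prod_j\{e^{u_j}(1-u_j+u_j^2)\}^{-1/2}\le1 .
\]
Markov's inequality gives $\Pr\{T^*>x/2,\ \Gamma^*\le x^2/(32L)\}\le e^{-L}\le\alpha$. Combining this with (\ref{dil}) for $\theta=32/x$, we obtain
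\[
G(y-x/L)\le G(y)+\alpha+e^{16+256/x_0^2}G(y)\le CG(y)
\]
whenever $x/2+x/L\le y\le x$. Iteration proves the claim for $j\le L/2$. For $j>L/2$, use $1\le e^{2j}\alpha$.
\end{proof}

\noindent\textbf{Hybrids and exceptional events.}
Up to (\ref{master}) we assume that
\begin{equation}\label{stand}
m\ge m_0,\qquad L\le c_0m^{1/3},
\end{equation}
where $m_0$ is large and $c_0\le1$ is small. Put $K=800C_0+32/x_0$ and
\[
\epsilon=\sqrt{L/m},\quad\epsilon_k=\sqrt{L\omega_k},\quad\delta=L\epsilon,\quad R=K\sqrt{1+(\log m)/L},\quad\rho_k=(K\kappa_qR\epsilon_k)^q.
\]
Then $\epsilon_k\le\epsilon\le\delta\le c_0^{3/2}$, $\sum_k\epsilon_k^3\le2\delta$ and $\sum_k\epsilon_k^4\le2\delta^2$.

A \emph{hybrid} is a sequence $Y=(Y_1,\ldots,Y_n)$ formed by choosing $X_k$ or $X_k^*$ in each position and then deleting at most two entries, that is, setting them to zero. For a hybrid define
\[
T=\sum_{k\ne l}Y_k^\top Y_l,\quad S=\sum_kY_k,\quad t=L\Big(\frac Tx-1\Big),\quad s=\frac{\sqrt L}{x}V^{1/2}S,
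\]
and put $z=(t,s)$ and $W=\max(\|s\|,1/\|s\|)$. The symbols $T_k,t_k,s_k,z_k,W_k$ denote these quantities after $Y_k$ is deleted. The symbols $\E_k$ and $\Pr_k$ denote integration over $Y_k$ only.

Call a function $\xi\ge0$ of $Y$ \emph{$k$-admissible} if $\E_k\xi^q\le\rho_k$, and set
\[
B_k(\xi)=\ind\{\xi>1\}\Big[\xi^4\ind\{T_k\ge x/4\}+\min\big\{\xi^4,(4|T-T_k|/x)^q\big\}\Big].
\]
Note that $B_k(\xi)\ge\ind\{\xi>1,\ T\ge x/2\}$. Let $r_k$ be the supremum of $\E B_k(\xi)$ over all hybrids and all $k$-admissible $\xi$, and put $r=\sum_kr_k$. Since $q\ge4$ and $T_k$ does not depend on $Y_k$,
\begin{equation}\label{rk}
r_k\le2\rho_k,\qquad r_k\le\sup_Y\big\{\rho_k\Pr(T_k\ge x/4)+\E(4|T-T_k|/x)^q\big\}.
\end{equation}

The next lemma shows that $\|s\|$ is of order one in the rejection region, whatever the spectrum.

\begin{lem}\label{W.lem}
For every hybrid and every $w\in[K,16R]$,
\[
\Pr(T\ge x/2,\ W>w)\le12e^{-Lw^2/K^2}+6r .
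\]
In particular, $\Pr(T\ge x/2,\ W>R)\le12\alpha/m+6r$.
\end{lem}

\begin{proof}
Put $u=Lw^2/K^2$. Then $u\le R^2L\le m/(144\gamma)$ by (\ref{stand}).

Suppose that $\zeta_j$ are martingale differences for the filtration of $Y$, that $\E_j\zeta_j^2\le u\omega_j$, and that $\{|\zeta_j|>1\}\subset\{\xi_j>1\}$ for some $j$-admissible $\xi_j$. Since $\exp(\zeta\ind\{\zeta\le1\})\le1+\zeta+\zeta^2$, the process $\exp\sum_{j\le k}(\zeta_j\ind\{\zeta_j\le1\}-u\omega_j)$ is a supermartingale. Applying the maximal inequality to $\pm\zeta_j$ gives
\begin{equation}\label{mart}
\Pr\Big(T\ge x/2,\ \max_k\Big|\sum_{j\le k}\zeta_j\Big|>3u\Big)\le2e^{-u}+r .
\end{equation}

For $\tau>0$, let $P$ be the spectral projection of $V$ onto its eigenvalues not exceeding $\tau$. Set
\[
\beta=\tr(V^2P),\quad M=4\beta+144\tau^2u,\quad\bar S_k=P\sum_{j\le k}Y_j,\quad U_j=Y_j^\top VPY_j,
\]
and
\[
\bar\Gamma_k=\bar S_k^\top V\bar S_k=\sum_{j\le k}U_j+\sum_{j\le k}2Y_j^\top V\bar S_{j-1}.
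\]
We apply (\ref{mart}) to the three sequences
\[
\frac{12u}{\beta}(U_j-\E U_j),\quad\sqrt{\frac uM}\,Y_j^\top V\bar S_{j-1}\ind\{\bar\Gamma_{j-1}\le M\}/\tau,\quad\sqrt{\frac uM}\,Y_j^\top\bar S_{j-1}\ind\{\bar\Gamma_{j-1}\le M\},
\]
omitting the first if $\beta=0$. For the first, $\E U_j\le\omega_j\beta$ and (\ref{mom}) give $\E\zeta_j^2\le144\gamma u^2\omega_j^2\le u\omega_j$ and $\zeta_j\ge-1$. We may therefore take $\xi_j=(12uU_j/\beta)^{1/2}$. For the other two, the variance bound follows from (\ref{basic}), and we take $\xi_j=|\zeta_j|$. Admissibility follows from (\ref{mom}) and $u\omega_j\le R^2\epsilon_j^2$.

Suppose that all partial sums of the three sequences are at most $3u$ in absolute value. Since $(1-2/m)\beta\le\sum_j\E U_j\le\beta$, the first sequence gives $\beta/2\le\sum_jU_j\le2\beta$. By induction on $k$, the second gives $\bar\Gamma_k\le2\beta+6\tau\sqrt{uM}\le M$, so all the indicators equal one. It also gives
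\[
\Gamma:=S^\top VS\ge\bar\Gamma_n\ge\beta/2-6\tau\sqrt{uM}\ge\beta/4-216\tau^2u .
\]
Thus $M\le16\Gamma+3600\tau^2u$. The third sequence gives $\sum_{k\ne l}Y_k^\top PY_l\le6\sqrt{uM}$. Moreover, $\sum_{k\ne l}Y_k^\top(I-P)Y_l\le\|(I-P)S\|^2\le\Gamma/\tau$. Hence
\begin{equation}\label{selfn}
T\le\Gamma/\tau+24\sqrt{u\Gamma}+360\tau u .
\end{equation}

We use two values of $\tau$. For $\tau=\lambda$ we have $P=I$, so $\Gamma\le M\le4+144\lambda^2u$. Lemma~\ref{ref.lem}(a) then gives $\|s\|^2=L\Gamma/x^2\le4C_0^2+144C_0^2w^2/K^2\le w^2$. Next take $\tau=x/(Ku)$. If $\|s\|<1/w$, then $u\Gamma<x^2/K^2$, and (\ref{selfn}) gives $T\le385x/K<x/2$. So $\{T\ge x/2,W>w\}$ is covered by six events of the form (\ref{mart}).
\end{proof}

\noindent\textbf{Smooth functions.}
Let $f(t)=1/(1+e^{-A_0t})$, where $A_0=8+\log C_1$. Then $|f^{(j)}|\le Cf$ for $j\le3$. For the Gaussian hybrid $X^*$, Lemma~\ref{ref.lem}(b) gives
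\begin{equation}\label{fstar}
\E f\{t(X^*)\}\le\alpha+\sum_{j\ge1}e^{-A_0(j-1)}C_1^j\alpha\le C\alpha .
\end{equation}
From now on $a$ denotes an absolute constant, which may increase from one occurrence to the next. Define
\[
\calD=\{t\ge-L/4,\ W\le8R\},\qquad H(z)=f(t)W^a\ind\{t\ge-L/2,\ W\le16R\},
\]
and let $h$ be the supremum of $\E H(z)$ over all hybrids. Write $F\in\calF_j$ if $F$ is $j$ times continuously differentiable, vanishes outside $\calD$, and has derivatives of orders $0,\ldots,j$ bounded by $Cf(t)W^a$.

Fix a smooth nonincreasing function $\phi$ equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. Put $\psi_R(s)=\phi(\|s\|/R)\,\phi\{1/(R\|s\|)\}$. This function equals one for $W\le R$ and zero for $W\ge2R$. Its $j$th derivative is $O(\|s\|^{-j})$, uniformly in $R$ and in the dimension.

We next describe the effect of one undeleted entry. Let
\[
D=V/x,\quad N_k=V^{-1/2}V_kV^{-1/2},\quad\eta_k=2\sqrt L\,V^{-1/2}Y_k,\quad\nu_k=s_k^\top N_ks_k .
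\]
Then $\|D\|\le1/x_0$, $\|N_k\|\le\omega_k$, $\sum_kN_k=I$ and $\Cov(\eta_k)=4LN_k$. Also
\[
\Delta_k:=z-z_k=(d_k,\ D\eta_k/2),\qquad d_k=\eta_k^\top s_k=L(T-T_k)/x .
\]
By (\ref{basic}) and (\ref{mom}), we have $\E\|D\eta_k/2\|^2\le\epsilon_k^2/x_0^2$ and
\begin{equation}\label{incr}
\E_kd_k^2=4L\nu_k\le4\epsilon_k^2\|s_k\|^2,\quad\E_kd_k^4\le\gamma(\E_kd_k^2)^2,\quad\E_k\|\Delta_k\|^4\le C\epsilon_k^4W_k^4 .
\end{equation}
The variable $\xi_k=128R|d_k|/\|s_k\|+16R\|D\eta_k\|$, with $0/0=0$, is $k$-admissible because $K\ge256+32/x_0$. We have $\|s-s_k\|\le\xi_k/(32R)$. If the segment $[z_k,z]$ meets $\calD$, then $\|s_k\|\le8R(1+\xi_k)$, and so $|d_k|\le\xi_k(1+\xi_k)/16$. This has two consequences.
\begin{description}
\item[(G)] If $\xi_k\le1$ and the segment meets $\calD$, then $|d_k|\le1/8$, $t_k\ge-L/2$ and $W_k\le16R$. Along the segment, $W$ varies by a factor of at most $2$, and $f$ by a factor of at most $C$.
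\item[(B)] If $\xi_k>1$, then $(1+\|\Delta_k\|)^3\ind\{z_k\in\calD\}+(1+|d_k|/L)\ind\{z\in\calD\}\le CB_k(\xi_k)$.
\end{description}
To check (B), note that $z_k\in\calD$ implies $\|\Delta_k\|\le\xi_k$ and $T_k\ge x/4$. If $z\in\calD$, then $|d_k|/L=|T-T_k|/x\le\xi_k^2$ and $T\ge x/2$, so either $T_k\ge x/4$ or $4|T-T_k|/x\ge1$.

\begin{lem}\label{smooth.lem}
(a) We have $h\le C(\alpha+R^ar)$.

(b) If $F\in\calF_6$ and $F(t,-s)=F(t,s)$, then
\[
|\E F\{z(X)\}-\E F\{z(X^*)\}|\le C(\delta^2\alpha+R^ar).
\]
\end{lem}

\begin{proof}
Let $F\in\calF_j$ with $j=3$ or $4$, and let $Y$ have at most one deletion. Use Taylor's formula, (G) and (\ref{incr}) when $\xi_k\le1$. Bound each term separately by (B) when $\xi_k>1$. This gives
\begin{equation}\label{taylor}
\E\Big|F(z)-\sum_{i<j}\frac1{i!}F^{(i)}(z_k)[\Delta_k^{\otimes i}]\Big|\le C(\epsilon_k^jh+R^ar_k).
\end{equation}
The first two conditional moments of $\Delta_k$ are the same for $X_k$ and $X_k^*$. Replacing one entry at a time therefore shows that
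\begin{equation}\label{lind}
|\E F\{z(Y)\}-\E F\{z(Y')\}|\le C(\delta h+R^ar),\qquad F\in\calF_3,
\end{equation}
whenever $Y$ and $Y'$ have either no deletion or the same single deletion.

(a) Let $\Theta\le1$ be the supremum of $\E f(t)$ over all hybrids. Split $\E H(z)$ at $W=K$, and integrate Lemma~\ref{W.lem} over $K\le w\le16R$. For each fixed $a$ this gives
\begin{equation}\label{hTheta}
h\le C(\Theta+\alpha+R^ar).
\end{equation}
A centered variable with kurtosis at most $\gamma$ is nonnegative with probability at least $1/(4\gamma)$. Applying this to $d_k$, and using the monotonicity of $f$, we get $\E f(t_k)\le4\gamma\E f(t)$. Up to a constant factor, it thus suffices to bound $\E f(t)$ for hybrids without deletions.

The function $F_0(z)=f(t)\phi(-8t/L)\psi_R(s)$ belongs to $\calF_3$, and
\[
F_0(z)\le f(t)\le F_0(z)+e^{-L}+\ind\{T\ge x/2,\ W>R\}.
\]
Compare with $X^*$ by (\ref{lind}), and use (\ref{fstar}), (\ref{hTheta}) and Lemma~\ref{W.lem}. We obtain $\Theta\le C(\delta\Theta+\alpha+R^ar)$. Choose $c_0$ so that $C\delta\le1/2$. Then $\Theta\le C(\alpha+R^ar)$, and (\ref{hTheta}) proves (a).

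(b) Let $Y^{(k)}=(X_1,\ldots,X_{k-1},0,X_{k+1}^*,\ldots,X_n^*)$. With $\eta_k$ formed from $X_k$, define the deterministic function
\[
J_k(t,s)=\E F^{(3)}(t,s)\big[(\eta_k^\top s,\ D\eta_k/2)^{\otimes3}\big].
\]
Gaussian third moments vanish. By (\ref{taylor}) with $j=4$, the difference in (b) therefore equals
\[
\frac16\sum_k\E J_k\{z(Y^{(k)})\}+O(\delta^2h+R^ar).
\]
A derivative of $J_k$ in a unit direction $(t',s')$ either falls on $F^{(3)}$ or replaces one of the three vectors by $(\eta_k^\top s',0)$. Each such vector has $L^3$ norm at most $C\epsilon_kW$. Hence $\epsilon_k^{-3}J_k\in\calF_3$, by H\"older's inequality.

Since $F$ is even in $s$, we have $J_k(t,-s)=-J_k(t,s)$. For the Gaussian hybrid with entry $k$ deleted, $(t,s)$ and $(t,-s)$ have the same law, so $J_k$ has mean zero. Now (\ref{lind}) gives $|\E J_k\{z(Y^{(k)})\}|\le C\epsilon_k^3(\delta h+R^ar)$. Summing over $k$ and using (a) proves (b).
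\end{proof}

\noindent\textbf{From the indicator to a smooth function.}
In the next two lemmas $Y$ is $X$ or $X^*$. We have $\sum_kd_k=2(L+t)$ and $\E_kd_k=0$. Thus, for every bounded measurable function $\Psi$,
\begin{equation}\label{stein}
\E\{(1+t/L)\Psi(z)\}=\frac1{2L}\sum_k\E[d_k\{\Psi(z)-\Psi(z_k)\}].
\end{equation}
Let $Q(t)=\epsilon\arctan(t/\epsilon)$, so that $|Q|\le2\epsilon$ and $Q'(t)=(1+t^2/\epsilon^2)^{-1}$.

\begin{lem}\label{conc.lem}
We have
\[
\sum_k\E\big[\nu_kQ'(t_k)W_k^4\ind\{|t_k|\le1/8,\ W_k\le2R\}\big]\le C\epsilon(\alpha+R^ar).
\]
\end{lem}

\begin{proof}
The function $v(z)=(\|s\|^2+\|s\|^{-2})^3\phi(8|t|)\psi_{2R}(s)$ is nonnegative and belongs to $\calF_1$. It is at least $W^6$ when $|t|\le1/8$ and $W\le2R$. Apply (\ref{stein}) to $\Psi(z)=Q(t)v(z)$. The left side is $O(\epsilon h)$. By (G), (B) and (\ref{incr}),
\[
\frac1{2L}\sum_k\E|d_kQ(t)\{v(z)-v(z_k)\}|\le C\epsilon\sum_k(\omega_kh+R^ar_k).
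\]
With Lemma~\ref{smooth.lem}(a), it follows that
\begin{equation}\label{conc}
\frac1{2L}\sum_k\E[d_k\{Q(t)-Q(t_k)\}v(z_k)]\le C\epsilon(\alpha+R^ar).
\end{equation}
The inequality $1+(y+y')^2\le2(1+y^2)(1+y'^2)$ gives
\[
d_k\{Q(t)-Q(t_k)\}\ge\frac{Q'(t_k)}2\cdot\frac{d_k^2}{1+d_k^2/\epsilon^2}.
\]
By the Cauchy--Schwarz inequality and (\ref{incr}), when $\nu_k>0$,
\[
\E_k\frac{d_k^2}{1+d_k^2/\epsilon^2}\ge\frac{(\E_kd_k^2)^2}{\E_kd_k^2+\E_kd_k^4/\epsilon^2}\ge\frac{4L\nu_k}{1+4\gamma W_k^2}.
\]
Substituting these bounds in (\ref{conc}) proves the lemma.
\end{proof}

\begin{lem}\label{ibp.lem}
There is a function $F\in\calF_6$, even in $s$, such that for both $Y=X$ and $Y=X^*$,
\[
|\Pr(T>x)-\E F(z)|\le C(\epsilon\alpha+R^ar).
\]
\end{lem}

\begin{proof}
Define the first-order operator
\[
\calA\Psi=2\|s\|^2\partial_t\Psi+(Ds)^\top\nabla_s\Psi-(1+t/L)\Psi .
\]
Let $g_7(t)=\phi(t)\max(t,0)^7/7!$ and $g_j=g_7^{(7-j)}$ for $0\le j\le6$, where derivatives at $t=0$ are taken from the left. These functions vanish outside $[0,2]$, and $\ind\{t>0\}-g_0(t)$ is smooth. Define recursively
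\[
w_0=\psi_R(s),\qquad v_j=w_j/(2\|s\|^2),\qquad w_{j+1}=-\calA v_j,\qquad0\le j\le6 .
\]
All the $v_j$ and $w_j$ are smooth, are even in $s$, and vanish for $W\ge2R$. For $0\le t\le2$, their derivatives of any fixed order are bounded by $CW^a$, because $\|D\|\le1/x_0$ and $L\ge1$.

Put $\Psi=\sum_{j=0}^6g_{j+1}v_j$. Since $\calA(g_{j+1}v_j)=g_jw_j-g_{j+1}w_{j+1}$, the sum telescopes:
\begin{equation}\label{split}
\ind\{t>0\}\psi_R(s)=\calA\Psi+F,\qquad F=(\ind\{t>0\}-g_0)\psi_R+g_7w_7 .
\end{equation}
Here $F$ belongs to $\calF_6$, is even in $s$, and is the same for $X$ and $X^*$. By Lemma~\ref{W.lem}, the mean of the left side of (\ref{split}) differs from $\Pr(T>x)$ by at most $12\alpha/m+6r$. It remains to bound $\E\calA\Psi(z)$.

Let $b_k(z)=2(s^\top N_ks)\,\partial_t\Psi(z)+(DN_ks)^\top\nabla_s\Psi(z)$. Then
\[
\sum_kb_k=\calA\Psi+(1+t/L)\Psi,\qquad b_k(z_k)=\frac1{2L}\E_k\{d_k\nabla\Psi(z_k)^\top\Delta_k\}.
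\]
By (\ref{stein}), $\E\calA\Psi(z)=\sum_k\E\Lambda_k$, where
\[
\Lambda_k=b_k(z)-b_k(z_k)-\frac{d_k}{2L}\{\Psi(z)-\Psi(z_k)-\nabla\Psi(z_k)^\top\Delta_k\}.
\]
By (B), $\E|\Lambda_k|\ind\{\xi_k>1\}\le CR^ar_k$.

Now let $\xi_k\le1$. The only discontinuity of $\nabla\Psi$ is the term $\ind\{t>0\}v_0(s)$ in $\partial_t\Psi$. The rest of $\nabla\Psi$ is continuous, vanishes for $t\le0$, and has derivative bounded by $CW^a$ for $t>0$. Put $I_k=\ind\{|t_k|\le|d_k|\le1/8,\ W_k\le2R\}$. By (G), for every $z'\in[z_k,z]$,
\begin{align*}
|\partial_t\Psi(z')-\partial_t\Psi(z_k)|&\le CH(z_k)\|\Delta_k\|+W_k^2I_k,\\
\|\nabla_s\Psi(z')-\nabla_s\Psi(z_k)\|&\le CH(z_k)\|\Delta_k\| .
\end{align*}
Integrating along the segment, and using $\|N_k\|\le\omega_k$, we obtain
\begin{equation}\label{Lam}
|\Lambda_k|\le CH(z_k)\big(\omega_k\|\Delta_k\|+\|\Delta_k\|^3/L\big)+CW_k^2(\nu_k+d_k^2/L)I_k .
\end{equation}
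By (\ref{incr}), the first term has mean at most $C\omega_k\epsilon h$. For the second, Markov's inequality and (\ref{incr}) give
\[
\E_k\big[(\nu_k+d_k^2/L)\ind\{|d_k|\ge|t_k|\}\big]\le C\nu_k\min(1,\epsilon^2W_k^2/t_k^2)\le C\nu_kW_k^2Q'(t_k).
\]
So the second terms of (\ref{Lam}) are controlled by Lemma~\ref{conc.lem}. Summing over $k$ and using Lemma~\ref{smooth.lem}(a), we get $|\E\calA\Psi(z)|\le C(\epsilon\alpha+R^ar)$.
\end{proof}

Lemmas~\ref{smooth.lem}(b) and~\ref{ibp.lem} together show that, under (\ref{stand}),
\begin{equation}\label{master}
|\Pr(\tT>x)-\alpha|\le C\alpha\big(\sqrt{L/m}+L^3/m\big)+CR^ar .
\end{equation}
By (\ref{basic}) and (\ref{rk}), we also have
\begin{equation}\label{rho}
r\le2\sum_k\rho_k\le4m\Big\{K^2\kappa_q\sqrt{(L+\log m)/m}\Big\}^q .
\end{equation}

\medskip\noindent Proof of Theorem~\ref{poly.thm}.
Constants may now depend on $q$. We first prove a rough tail bound, using Theorem 21.1 of \cite{Burk}. That theorem concerns continuous nondecreasing functions $\varphi$ with $\varphi(0)=0$ and $\varphi(2v)\le c_\varphi\varphi(v)$. For real martingale differences $\zeta_k$ with conditional variances $\sigma_k^2$, it gives
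\[
\E\varphi\Big(\Big|\sum_k\zeta_k\Big|\Big)\le C\E\varphi\Big\{\Big(\sum_k\sigma_k^2\Big)^{1/2}\Big\}+C\sum_k\E\varphi(|\zeta_k|),
\]
where $C$ depends only on $c_\varphi$.

Let $Y$ be a hybrid, now with any number of deletions, and put $Z=\max_k\|V^{1/2}\sum_{j\le k}Y_j\|$. Doob's inequality gives $\E Z\le2$. The Doob martingale of $Z$ has differences bounded by $\|V^{1/2}Y_k\|+\E\|V^{1/2}Y_k\|$. Their conditional variances sum to at most $4$, and their $q$th moments sum to at most $Cm^{1-q/2}$. Taking $\varphi(v)=v^q$ gives $\E Z^q\le C$. Taking $\varphi(v)=\min(1,v/y)^{q'}$, with $y>0$ and $q'\ge q$, gives
\[
\E\varphi(Z)\le C_{q'}(y^{-q'}+m^{1-q/2}y^{-q}).
\]
Next, $T$ is the sum of the martingale differences $2Y_k^\top\sum_{j<k}Y_j$. Their conditional variances sum to at most $8Z^2$, and their $q$th moments sum to at most $Cm^{1-q/2}\E Z^q$. A second application, with the same $\varphi$, yields
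\begin{equation}\label{FN}
\Pr(T\ge y)\le C_{q'}(y^{-q'}+m^{1-q/2}y^{-q}).
\end{equation}
The bound on $\E Z^q$ and (\ref{mom}) also give $\E|T-T_k|^q\le C\omega_k^{q/2}$.

Enlarge $m_0$ so that $m^{1/5}\le c_0m^{1/3}$ for $m\ge m_0$. Suppose first that $m<m_0$ or $L>m^{1/5}$. Then $x\ge cm^{1/10}$, by $x\ge x_0$ or by Lemma~\ref{ref.lem}(a). Inequality (\ref{FN}) with $q'=6q$ bounds both $\Pr(\tT>x)$ and $\alpha$ by $Cm^{1-q/2}x^{-q}$, as required.

In the remaining case (\ref{master}) applies and $L^3/m\le\sqrt{L/m}$, so only $R^ar$ needs to be bounded. If $L\le(\log m)/4$, then $\alpha\ge m^{-1/4}$, and (\ref{rho}) gives
\[
R^ar\le C(\log m)^{(a+q)/2}/m\le C\alpha/\sqrt m .
\]
If $(\log m)/4<L\le m^{1/5}$, then $R\le C$. By (\ref{rho}) and Lemma~\ref{ref.lem}(a),
\[
\sum_k\rho_k\le Cm^{1-q/2}L^{q/2}\le C\min(1,\ m^{1-q/2}x^q).
\]
The second bound in (\ref{rk}), together with (\ref{FN}) for $q'=2q$, now gives
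\[
r\le C\Big(\sum_k\rho_k\Big)(x^{-2q}+m^{1-q/2}x^{-q})+Cm^{1-q/2}x^{-q}\le Cm^{1-q/2}x^{-q}.
\]
This proves the theorem.\hfill$\Box$

\medskip\noindent Proof of Theorem~\ref{exp.thm}.
Since $L\ge1$, the condition $L\le cm^{1/3}$ with small $c$ forces $m$ to be large, and it implies (\ref{stand}). Take $q=L+4\log m$. The expression in braces in (\ref{rho}) is at most $K^2\kappa q^{3/2}/\sqrt m$, which is at most $1/e$ if $c$ is small enough. Hence $r\le4me^{-q}\le4\alpha/m^3$. Since $R^a\le Cm$, the result follows from (\ref{master}).\hfill$\Box$

\medskip\noindent Proof of Theorem~\ref{low.thm}.
Take $p=1$. Let $u_1,\ldots,u_m\ge-1$ be i.i.d.\ with mean zero. With independent symmetric signs, set $y_{1j}=\pm\sqrt{1+u_j}$ and $y_{2j}=\pm1$. Then $\Sigma_1=\Sigma_2=1$, $u_{1j}=u_j$, $u_{2j}=0$, and
\[
\tT=\frac{\sum_{k\ne l}u_ku_l}{b_m\,m\E u_1^2},\qquad b_m=\{2(m-1)/m\}^{1/2}\in[1,\sqrt2].
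\]
The function $G$ is the same for all these models, and $G(x)\le\Pr(\chi_1^2>x)\le2e^{-x/2}$. The matrix $V$ has rank one, so $\lambda^2\ge1/2$. Lemma~\ref{ref.lem}(a) then gives $L(x)\le Cx$ for $x\ge1$.

(a) In Model A let $u_j=\pm1$. In Model B let $u_j$ equal $-1$ or $2$, with probabilities $2/3$ and $1/3$. Both satisfy M2 with $\kappa=1$. Put $S=\sum_ju_j$ and $x(y)=(y^2-1)/b_m$. In Model A, the event $\tT>x(y)$ is $S^2>my^2$. In Model B it is $S^2-S>2my^2$, because $u_j^2=u_j+2$. Denote the two probabilities by $P_A(y)$ and $P_B(y)$.

Let $\bar\Phi$ be the standard normal tail. For bounded standardized i.i.d.\ summands with third moment $\mu$, Cram\'er's theorem \citep[Chapter VIII]{Petrov} gives the tail of the normalized sum at $y$ as
\[
\bar\Phi(y)\exp\{\mu y^3/(6\sqrt m)\}\{1+O(y/\sqrt m)\},\qquad1\le y\le2m^{1/6}.
\]
Applying this to $S$ and $-S$, we get, for $2\le y\le m^{1/6}$,
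\begin{equation}\label{AB}
\begin{split}
P_A(y)&=2\bar\Phi(y)\{1+O(y/\sqrt m)\},\\
P_B(y)&=2\bar\Phi(y)\cosh\big(y^3/\sqrt{72m}\big)\{1+O(y/\sqrt m)\}.
\end{split}
\end{equation}
Set $y=c_1\sqrt\ell$. Choose $c_1\le1/2$ so small that $L\{x(y')\}\le\ell$ for all $y'\in[y,2y]$, and take $\ell$ large enough that $y\ge2$. Let $\mathcal E$ be the supremum of the absolute relative errors over both models and these points $x(y')$. We may assume that $\mathcal E\le1/2$, so that $(1+\mathcal E)/(1-\mathcal E)\le1+4\mathcal E$.

The two models share $G$, so $P_B(y)/P_A(y)\le1+4\mathcal E$. By (\ref{AB}),
\begin{equation}\label{low1}
\mathcal E\ge cy^6/m-Cy/\sqrt m .
\end{equation}
Next choose an integer $k\equiv m\pmod2$ with $y\sqrt m<k<2y\sqrt m$. In Model A, the continuity of $G$ gives $\Pr(S\ge k)/\Pr(S>k)\le1+4\mathcal E$. Stirling's formula gives $\Pr(S=k)\ge cm^{-1/2}e^{-k^2/(2m)}$, while (\ref{AB}) gives $\Pr(S>k)\le C(\sqrt m/k)e^{-k^2/(2m)}$. Hence $\mathcal E\ge cy/\sqrt m$. Together with (\ref{low1}), this yields $\mathcal E\ge c(y/\sqrt m+y^6/m)$ and proves (a).

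(b) Put $M=12\sqrt m\,x$ and $\pi_0=M^{-q}$. Let $u_j=\varepsilon_j/2+M(\iota_j-\pi_0)$, where the $\varepsilon_j$ are symmetric signs, the $\iota_j$ are Bernoulli variables with mean $\pi_0$, and all are independent. Then $u_j\ge-1$, $1/4\le\E u_j^2\le5/4$ and $\|u_j\|_{L^q}\le2$. So M1 holds with $\kappa=4$.

With probability at least $m\pi_0/2$, exactly one $\iota_k$ equals one. In that case $u_k\ge M/2$, and $|u_l|\le1$ for $l\ne k$. Since $mM\pi_0\le1$, the central limit theorem shows that $S'=\sum_{l\ne k}u_l\ge\sqrt m/4$ with conditional probability at least $c$, for large $m$. On this event,
\[
\sum_{j\ne l}u_ju_l\ge2u_kS'-m\ge3mx-m\ge2mx,
\]
and so $\tT>x$. Therefore $\Pr(\tT>x)\ge c\,m^{1-q/2}x^{-q}$. If $x\ge C\log m$ with $C$ large, then $2e^{-x/2}$ is less than half of this lower bound.\hfill$\Box$

\medskip\noindent Proof of Corollary~\ref{size.cor}.
(a) By Theorem~\ref{poly.thm} and Lemma~\ref{ref.lem}(a),
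\[
|\alpha_{n,p}/\alpha-1|\le C\big(\sqrt{L/m}+m^{1-q/2}e^LL^{-q/2}\big).
\]
The function $e^LL^{-q/2}$ is convex, so it is largest at an endpoint of the range $1\le L\le1+(q/2-1)\log m$. On this range the bound is therefore $O\{(\log m)^{-q/2}\}$.

Now let $\alpha=m^{-b}$ with $b>q/2-1$. Apply Theorem~\ref{low.thm}(b) with $x=C'\log m$, where $C'$ is so large that $G(x)<\alpha$. Then $x_\alpha\le x$, and $\alpha_{n,p}\ge c\,m^{1-q/2}(\log m)^{-q}$. Hence $\alpha_{n,p}/\alpha\to\infty$.

(b) Apply Theorem~\ref{exp.thm} for the first assertion. For the second, apply Theorem~\ref{low.thm}(a) with $\ell=\min(c,1)m^{1/3}$.\hfill$\Box$

\end{document}
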